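# The Hybrid Hospital Revisited: Short Proofs Through a Convex Change of Variable

Claude

*Autonomous unpublished manuscript*

**Problem definition:** Zychlinski, Mendelson, and Daw (2024) ask when a patient hospitalized at home should be called in to the hospital. Their main theorem describes how the optimal call-in threshold depends on travel time. Two companion theorems treat limited capacity, with one and with several patient types. We give short, self-contained proofs of all three in the original setting: Brownian health scores, threshold policies, linear holding costs, and positive initial scores and travel times.

**Methodology/results:** We measure a policy by the expected recovery that takes place at home. In this variable, cost and workload are both strictly convex, and one formula minimizes every mixture of the two. The travel-time theorem reduces to the crossing of an increasing curve with a decreasing line. The capacity theorems follow from the intermediate value theorem. We correct two formulas in the printed travel-time theorem, and we show that the multi-type problem has a unique solution whenever it is feasible.

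**Managerial implications:** The corrections leave the qualitative conclusions about distance intact. When capacity is scarce but exceeds the minimum possible workload, a single surcharge on hospitalization time determines the optimal thresholds of all patient types.

## 1. Introduction

A hybrid hospital treats some patients at home and calls them in if they deteriorate. A later call-in gives the patient a better chance of avoiding the trip, but those who do travel arrive in worse condition. Zychlinski, Mendelson, and Daw (2024), henceforth ZMD, model this tradeoff with a Brownian health score. Their central finding, Theorem 1, is that home admission is optimal only within a window of travel times, and that the optimal threshold can rise and then fall across this window. Their Theorems 2 and 3 describe what happens under a capacity constraint.

ZMD prove these results by classifying the possible shapes of the cost and of the workload as functions of the threshold. Each has three shapes, which gives nine combinations in the multi-type proof. We show that this classification can be avoided, because all of these shapes are strictly convex after one change of variable.

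This note contributes the following.

**A short proof of the travel-time theorem.** One derivative identity, valid for all cost rates, locates the optimum. At an interior optimum, travel time is an elementary increasing function of the call-in level, and the theorem can be read from that relation. The Lambert-W function is needed only to express the answer in ZMD's notation.

**One argument for both capacity theorems.** We move the cost rates continuously until cost becomes workload, and stop when the minimizer uses exactly the available capacity. This constructs the solution and proves its uniqueness. It also shows that the common surcharge applies to every type, including those that ZMD's Theorem 3 excludes from this conclusion.

**Two corrections.** As printed, ZMD's Theorem 1 has a misplaced parenthesis in the equation for the peak and an extra factor in one derivative. We prove the full theorem with these two formulas corrected (Remark 1).

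Section 2 discusses earlier work, and Section 3 sets out the model. Section 4 gives the only lemma we need. Sections 5 and 6 state the results for one and for several patient types, and Section 7 compares the two approaches. The proofs are collected in Appendix A.

## 2. Literature Review

We draw on two streams of work: Brownian models of service design, and multiplier methods.

In the first stream, the closest work is ZMD. The model and the three theorems are theirs, apart from the corrections and additions noted here. Their proofs also contain two computations that we repeat: the logarithmic derivative of the call-in probability, which they use to factor the cost derivative, and the fact that adding a multiple of the workload shifts both hospitalization cost rates equally. Our numbering, comparisons, and corrections refer to the August 2024 arXiv version. We have not examined the proofs in the later manuscript by the same authors (Zychlinski et al. 2025). Zychlinski and Gurvich (2026) analyze a different Brownian two-station model through its attainable workloads. Optimizing over performance measures in place of policy parameters is an old idea in queueing (Coffman and Mitrani 1980), and our change of variable is an instance of it.

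In the second stream, Everett (1963) observed that a minimizer of the Lagrangian solves the constrained problem whose capacity equals that minimizer's own resource use. We use his one-line argument and write it out. Multipliers for stopping problems with a constraint on expected time go back to Kennedy (1982). Bank and Baumgarten (2010) describe a linearly parametrized family of stopping problems through a single signal, which is similar in spirit to our function $\psi$ below. What we add is the convexity of ZMD's model in the right variable, and the proofs that follow from it.

## 3. Modeling Call-In Decisions

### 3.1. Health Score Dynamics

Patients arrive at rate $\lambda$ with health score $x$, where a higher score is worse. At home, the score follows $\mathcal B(t)=x+\sigma_RB(t)-\theta_Rt$, with $B$ a standard Brownian motion. Given a threshold $a\ge0$, the home stay ends at the first time $\tau_R$ at which the score equals $0$ (discharge) or $x+a$ (call-in).

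A called-in patient travels for time $T$, and the score rises by $\theta_TT$ on average during the trip. On-site, the score has drift $-\theta_H$ until it reaches zero, so the mean on-site stay is $(x+a+\theta_TT)/\theta_H$. A clinical limit $\bar S$ restricts the threshold to
$$\mathcal A=[0,\bar A],\qquad \bar A=\max\{0,\ \bar S-x-\theta_TT\}.$$
Throughout, $\lambda,x,T,\bar S,\sigma_R,\theta_R,\theta_H,\theta_T$ are positive.

Let $\rho=2\theta_R/\sigma_R^2$. Write $p(a)$ for the call-in probability, and let $y(a)=\theta_R\mathbb E[\tau_R]$ be the expected net recovery at home. Optional stopping for the martingales $e^{\rho\mathcal B(t)}$ and $\mathcal B(t)+\theta_Rt$ gives the gambler's ruin formulas
$$p(a)=\frac{e^{\rho x}-1}{e^{\rho(x+a)}-1},\qquad y(a)=x-(x+a)p(a).\tag{1}$$

### 3.2. Cost and Workload

Time at home, on-site, and in transit is charged at rates $h_R>0$, $h_H>0$, and $h_T\ge0$. The long-run average cost is
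$$V(a)=\lambda\left[\frac{h_R}{\theta_R}\,y(a)+p(a)\left(h_TT+\frac{h_H}{\theta_H}(x+a+\theta_TT)\right)\right].$$
Substituting $(x+a)p=x-y$ gives
$$V(a)=\lambda\left[\frac{h_Hx}{\theta_H}-\gamma\,y(a)+\eta T\,p(a)\right],\qquad \gamma=\frac{h_H}{\theta_H}-\frac{h_R}{\theta_R},\quad \eta=h_T+\frac{h_H\theta_T}{\theta_H}>0.\tag{2}$$

The total workload $W_T(a)$ is $\lambda$ times the expected time in care, at home and on-site combined. Thus **$W_T$ is the cost $V$ with rates $(h_R,h_H,h_T)=(1,1,0)$**, and it needs no separate analysis. With capacity $C$, the hospital solves
$$\min_{a\in\mathcal A}V(a)\quad\text{subject to}\quad W_T(a)\le C.\tag{3}$$

## 4. Preliminary Analysis: Convexity in Home Recovery

Define
$$\phi(b)=b-\frac{1-e^{-\rho b}}{\rho},\qquad \psi(a)=\frac1{\phi(x+a)}.\tag{4}$$
Since $\phi(0)=0$ and $\phi'(b)=1-e^{-\rho b}$, the function $\phi$ is a strictly increasing bijection of $(0,\infty)$ onto itself. Hence $\psi$ is positive, continuous, and strictly decreasing.

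For real $r$, let $m(r)$ be the point of $\mathcal A$ at which $\psi$ is closest to $r$. That is, project $r$ onto $[\psi(\bar A),\psi(0)]$ and apply $\psi^{-1}$. The map $m$ is continuous and nonincreasing, and it does not involve the cost rates.

**Lemma 1.** *Let $r=-\gamma/(\eta T)$. For all $a\ge0$, we have $y'(a)>0$ and*
$$V'(a)=\lambda\eta T\,y'(a)\,\big(r-\psi(a)\big).\tag{5}$$
*Consequently, $V'<0$ on $[0,m(r))$ and $V'>0$ on $(m(r),\bar A]$, so $m(r)$ is the unique minimizer of $V$ on $\mathcal A$.*

Equation (5) says that $dV/dy=\lambda\eta T(r-\psi)$, which is strictly increasing. So $V$ is strictly convex in $y$, whatever the sign of $\gamma$. The reason is diminishing returns: additional home recovery lowers the call-in probability at the decreasing rate $\psi$.

Applying the lemma to the cost and to the workload, their unique minimizers on $\mathcal A$ are, respectively,
$$a^*_\infty=m\!\left(-\frac{\gamma}{\eta T}\right),\qquad a_{\min}=m\!\left(\frac{\theta_H/\theta_R-1}{\theta_TT}\right).$$
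Problem (3) is feasible exactly when $W_T(a_{\min})\le C$.

## 5. Minimizing Cost for a Single Patient Type

### 5.1. Unlimited Resources and the Effect of Travel Time

For $z\in(-1/e,0)$, the principal Lambert function $\mathsf W(z)$ is the unique $u\in(-1,0)$ with $ue^u=z$. We use nothing about it beyond this definition.

**Theorem 1 (ZMD's Theorem 1, corrected).** *Let*
$$T_{LB}=-\frac\gamma\eta\left(x-\frac{1-e^{-\rho x}}\rho\right),\qquad T_{UB}=\frac{\bar S-x}{\theta_T}.$$

1. *If $\gamma\ge0$, then $a^*_\infty=\bar A$. In particular, $a^*_\infty>0$ if and only if $T<T_{UB}$.*

2. *If $\gamma<0$, then $a^*_\infty>0$ for $T\in(T_{LB},T_{UB})$, and $a^*_\infty=0$ otherwise. With $w(T)=\mathsf W(-e^{\rho\eta T/\gamma-1})$, the equation*
$$\bar S=\frac{1+w(\hat T)}{\rho}+\left(\theta_T-\frac\eta\gamma\right)\hat T\tag{6}$$
*has a unique solution $\hat T>0$. This solution does not depend on $x$, and it lies in $(T_{LB},T_{UB})$ whenever that interval is nonempty. Moreover,*
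$$\frac{\partial a^*_\infty}{\partial T}=\begin{cases}-\dfrac\eta\gamma\,\dfrac1{1+w(T)}>0,& T\in(T_{LB},\hat T),\\[2ex]-\theta_T<0,& T\in(\hat T,T_{UB}).\end{cases}\tag{7}$$

Two levels compete here. The economically preferred call-in level rises with distance, because the trip becomes more costly. The clinically permitted level falls with distance, because the patient deteriorates on the way. They meet at $\hat T$.

**Remark 1 (the corrections).** ZMD's statement places the last term of (6) inside the factor $1/\rho$. This changes the root unless $\rho=1$. The final display of their proof agrees with (6).

They also give the first slope in (7) as $-\frac\eta\gamma\frac{1-w}{1+w}$, which is too large by the factor $1-w\in(1,2)$. As an independent check, their own expression for the call-in level is $(1+w)/\rho-\eta T/\gamma$. Since $w'=\frac{\rho\eta}{\gamma}\frac{w}{1+w}$, its derivative is
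$$\frac\eta\gamma\left(\frac{w}{1+w}-1\right)=-\frac\eta\gamma\,\frac1{1+w}.$$
Neither correction affects $T_{LB}$, $T_{UB}$, or the signs of the slopes.

**Remark 2 (zero travel time).** If $T=0$, then (2) is a constant minus $\lambda\gamma y(a)$. So $a^*_\infty=\bar A$ for $\gamma>0$ and $a^*_\infty=0$ for $\gamma<0$, in agreement with Theorem 1. If $T=\gamma=0$, all thresholds tie, and there is no unique optimum to describe.

### 5.2. Limited Resources

**Theorem 2 (ZMD's Theorem 2).** *If $W_T(a_{\min})\le C$, then (3) has a unique solution $a^*_C$. It equals $a_{\min}$ if $W_T(a_{\min})=C$, and it equals $a^*_\infty$ if $W_T(a^*_\infty)\le C$. In the remaining case, $a_{\min}\ne a^*_\infty$, and $a^*_C$ is the only point strictly between them at which $W_T=C$.*

We obtain this result as the one-type case of the next theorem.

## 6. Extending the Argument to Multiple Patient Types

Now let there be $K$ types, each with its own parameters as in Section 3, marked by a superscript $k$. Write $V(\vec a)=\sum_kV^k(a^k)$ and $W_T(\vec a)=\sum_kW_T^k(a^k)$, and consider
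$$\min_{\vec a\in\mathcal A^1\times\dots\times\mathcal A^K}V(\vec a)\quad\text{subject to}\quad W_T(\vec a)\le C.\tag{8}$$
By Lemma 1, applied to each type, $V$ and $W_T$ have unique minimizers $\vec a^*_\infty$ and $\vec a_{\min}$ on this box.

**Theorem 3 (ZMD's Theorem 3, strengthened).** *If $W_T(\vec a_{\min})\le C$, then (8) has a unique solution $\vec a^*_C$. It equals $\vec a_{\min}$ if $W_T(\vec a_{\min})=C$, and it equals $\vec a^*_\infty$ if $W_T(\vec a^*_\infty)\le C$. In the remaining case, $W_T(\vec a_{\min})<C<W_T(\vec a^*_\infty)$, the following hold.*

1. *Each $a_C^{*,k}$ lies between $a^k_{\min}$ and $a_\infty^{*,k}$, endpoints included.*

2. *The constraint is active: $W_T(\vec a^*_C)=C$.*

3. *There is a $\Gamma>0$ such that, for every $k$, the threshold $a_C^{*,k}$ is the unique minimizer on $\mathcal A^k$ of the type-$k$ cost with rates $(h_R^k+\Gamma,\,h_H^k+\Gamma,\,h_T^k)$. Hence the restriction of $\vec a^*_C$ to any set of types uniquely minimizes the sum of their modified costs.*

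4. *Let $E$ be the set of types with $a_C^{*,k}\notin\{a^k_{\min},a_\infty^{*,k}\}$. For each $k\in E$, we have $(W_T^k)'(a_C^{*,k})\neq0$ and*
$$\Gamma=-\frac{(V^k)'(a_C^{*,k})}{(W_T^k)'(a_C^{*,k})}.\tag{9}$$
*In particular, $\Gamma$ is unique if $E$ is nonempty.*

ZMD assume that more than one vector is feasible and that $\vec a^*_\infty$ is not, which places them in the remaining case above. They prove item 3 for the types in $E$, and they do not assert that $\vec a^*_C$ is unique. Their uniqueness claim for $\Gamma$ implicitly requires $E\neq\emptyset$, since otherwise (9) imposes no condition.

## 7. Discussion and Conclusion

The table shows what replaces each part of the original argument.

| Step | ZMD | This note |
|---|---|---|
| Minimize cost | Sign cases and a comparison of a line with an exponential (Lemma 4) | Identity (5) |
| Vary travel time | Solve with Lambert-W, verify domain and branch by cases (Proposition 3), then differentiate $\mathsf W$ | Monotonicity of $\phi$ |
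| Minimize workload | A separate three-case analysis (Lemma 1, Proposition 1) | Rates $(1,1,0)$ in (5) |
| Locate the multi-type solution | Nine combinations of shapes | One monotone path |
| Obtain a solution and $\Gamma$ | Compactness, a restricted problem, regularity, and the Karush–Kuhn–Tucker conditions | The intermediate value theorem and one inequality |

The proof is also constructive. Under scarce capacity, the $K$-dimensional problem (8) reduces to finding a root of one continuous function on $[0,1]$, and any root gives the global optimum. The argument relies on the cost being affine in $(y,p)$, so it does not cover the quadratic holding costs that ZMD explore numerically.

## Appendix A. Proofs

**Proof of Lemma 1.** By (1), $p'<0$ and $p/p'=-(1-e^{-\rho(x+a)})/\rho$. Therefore
$$y'=-p'\left(x+a+\frac{p}{p'}\right)=-p'\,\phi(x+a)>0.$$
Thus $p'=-\psi y'$, and differentiating (2) gives (5).

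If $0\le a<m(r)$, then $\psi(a)>\psi(m(r))\ge r$. If $m(r)<a\le\bar A$, then $\psi(a)<\psi(m(r))\le r$. The signs of $V'$ now follow from (5). ∎

**Proof of Theorem 1.** If $\gamma\ge0$, then $r\le0<\psi$, so $a^*_\infty=\bar A$ by Lemma 1. This is positive exactly when $T<T_{UB}$.

Let $\gamma<0$, and define
$$b(T)=\phi^{-1}(-\eta T/\gamma),\qquad \ell(T)=\bar S-\theta_TT.$$
Since $r=1/\phi(b(T))$, equation (5) shows that $V'(a)$ has the sign of $x+a-b(T)$. So $a^*_\infty$ is the point of $\mathcal A$ nearest to $b(T)-x$, that is,
$$x+a^*_\infty=\max\big\{x,\ \min\{b(T),\ell(T)\}\big\}.\tag{10}$$

The curve $b$ increases strictly and continuously from $0$ to $\infty$, and it equals $x$ at $T_{LB}$. The line $\ell$ is strictly decreasing, with $\ell(0)=\bar S>0$ and $\ell(T_{UB})=x$. By (10), $a^*_\infty>0$ exactly when both exceed $x$, which means $T_{LB}<T<T_{UB}$.

The curve and the line meet at exactly one point $\hat T>0$, and neither depends on $x$. The inequalities $T_{LB}<\hat T$ and $\hat T<T_{UB}$ are equivalent, because each says that the common value at $\hat T$ exceeds $x$. If $T_{LB}<T_{UB}$, at least one of them holds, so both do.

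On $(T_{LB},\hat T)$ we have $x<b<\ell$, and on $(\hat T,T_{UB})$ we have $x<\ell<b$. By (10), the slopes of $a^*_\infty$ on these intervals are, respectively,
$$b'(T)=-\frac\eta\gamma\,\frac1{1-e^{-\rho b(T)}}>0\qquad\text{and}\qquad\ell'(T)=-\theta_T.\tag{11}$$

It remains to translate into Lambert notation. The number $u=-e^{-\rho b(T)}$ lies in $(-1,0)$, and by (4),
$$ue^u=-e^{-1-\rho\phi(b(T))}=-e^{\rho\eta T/\gamma-1}.$$
Hence $u=w(T)$, and (11) becomes (7). Also, (4) gives $b(T)=(1+w(T))/\rho-\eta T/\gamma$, so the equation $b(\hat T)=\ell(\hat T)$ is (6). ∎

**Proof of Theorems 2 and 3.** We treat general $K$ first. If $W_T(\vec a_{\min})=C$, then $\vec a_{\min}$ is the only feasible vector. If $W_T(\vec a^*_\infty)\le C$, then the unique minimizer of $V$ is feasible. So assume $W_T(\vec a_{\min})<C<W_T(\vec a^*_\infty)$.

For $s\in[0,1]$, the function $(1-s)V^k+sW_T^k$ is the type-$k$ cost with rates
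$$(1-s)(h_R^k,h_H^k,h_T^k)+s(1,1,0).$$
By Lemma 1, its unique minimizer is $a^k(s)=m^k(r^k(s))$, where $r^k(s)$ is the value of $-\gamma^k/(\eta^kT^k)$ at these rates. As a ratio of affine functions of $s$ with a positive denominator, $r^k(s)$ is continuous and monotone. Hence $a^k(s)$ moves continuously and monotonically from $a_\infty^{*,k}$ to $a^k_{\min}$.

By the intermediate value theorem, $W_T(\vec a(s))=C$ for some $s\in(0,1)$. Put $\Gamma=s/(1-s)>0$. Then $\vec a(s)$ is the unique minimizer of $V+\Gamma W_T$, so every other feasible $\vec a$ satisfies
$$V(\vec a)\ \ge\ V(\vec a)+\Gamma\big(W_T(\vec a)-C\big)\ >\ V(\vec a(s))+\Gamma\big(W_T(\vec a(s))-C\big)\ =\ V(\vec a(s)).$$
This is Everett's argument, and it shows that $\vec a^*_C=\vec a(s)$ is the unique solution. Items 1–3 hold by construction, since $V^k+\Gamma W_T^k$ is the cost with rates $(h_R^k+\Gamma,h_H^k+\Gamma,h_T^k)$.

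If $k\in E$, then $a_C^{*,k}$ is interior to $\mathcal A^k$ by item 1. For any $\Gamma$ as in item 3, the derivative $(V^k)'+\Gamma(W_T^k)'$ therefore vanishes there. Since $a_C^{*,k}\ne a^k_{\min}$, Lemma 1 gives $(W_T^k)'(a_C^{*,k})\ne0$. This proves item 4 and completes Theorem 3.

For Theorem 2, take $K=1$. Only the remaining case needs comment. There, $W_T(a_{\min})<W_T(a^*_C)=C<W_T(a^*_\infty)$, so item 1 places $a^*_C$ strictly between $a_{\min}$ and $a^*_\infty$. By Lemma 1, $W_T$ is strictly monotone between these two points, so it takes the value $C$ only once there. ∎
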